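# The Largest Coherence Length of Noise-Induced Turing Patterns in the Linear Noise Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks over what distance a noise-induced Turing pattern can stay in phase. We use the linear noise approximation on a long chain of voxels, around a stable homogeneous equilibrium at which all species diffuse. Let $\kappa$ bound the ratio of the diffusion rates, and let $M$ bound the spatial spectral matrix of all species in units of Poisson noise. We first derive an inequality, valid for every reaction network, that forces each spectral peak to have heavy tails. We then show that, for fixed $\kappa>1$, peak frequency tending to $\omega_0\in(0,\pi)$ and $M\to\infty$, the largest possible coherence length is asymptotic to
$$\frac{\pi(\kappa-1)^2}{32\sqrt\kappa\,(\kappa+1)}\,\cot\frac{\omega_0}{2}\;\frac{M}{\ln M}.$$
This value is reached by bimolecular networks of growing size whose poles stay arbitrarily far from the imaginary axis. Finally, for wavelengths of at least four voxels, two species allow only $O(\sqrt M)$ coherent periods, and any fixed number of species loses a power of $M$.

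## 1 Introduction

Turing [1] showed that reactions and diffusion can destabilize a homogeneous state and produce a periodic pattern. When molecules are counted individually, a pattern may appear even though the homogeneous state is stable, because intrinsic noise excites some spatial modes more than others. Such patterns were found in the Brusselator [2] and in the Levin–Segel model [3]. They need a much smaller ratio of diffusion rates than their deterministic counterparts.

Hori and Hara [4] studied this phenomenon with control theoretic tools. They expressed the spatial power spectrum through a one-parameter family of Lyapunov equations, in which the spatial frequency determines a feedback gain. They explained the peak in the Gray–Scott model by a pole that approaches the imaginary axis. A feature of their equations is central here: the same gain that multiplies the diffusive feedback also multiplies the intensity of the diffusion noise.

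Later, Biancalani, Jafarpour and Goldenfeld [5] showed that non-normality can make the amplitude large far from the Turing threshold. Rana and Barato [6] related precision to dissipation in the Brusselator, and Mukherjee and Shih [7] analyzed the large-scale order of time-integrated two-species patterns. Schlicke [8] studied which parameters can be identified from a similar Lyapunov family. Network-independent limits on noise suppression are known for well-mixed systems [9, 10]. To our knowledge, however, no such limit is known for the spatial regularity of noise-induced patterns.

Our aim is to find how many stripes intrinsic noise can keep in phase when the reaction network is arbitrary. We work in the linear noise approximation in one dimension. The only constraints are stability, a bound $\kappa$ on the ratio of the diffusion rates, and a bound $M$ on the normalized spectrum of all species, observed or not. We show that the number of coherent periods is at most
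$$\frac{3\chi M}{2\ln(1+\chi M)},\qquad \chi=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
For $\kappa>1$ and a prescribed wavelength, we determine the optimum as $M\to\infty$, including its constant. The optimal networks have no weakly damped pole, so they do not use the mechanism described in [4].

Section 2 introduces the model and the coherence length. Section 3 proves the upper bounds, and Section 4 constructs networks that reach them. Section 5 treats a fixed number of species. Section 6 gives numerical values, and Section 7 concludes.

## 2 Model description and coherence length

Let $n$ species $\mathcal M_1,\dots,\mathcal M_n$ react inside the voxels of a chain and hop to adjacent voxels at rates $d_i>0$. Put $D=\mathrm{diag}(d_i)$. At a positive homogeneous equilibrium, let $K$ be the Jacobian of the reactions and $S_0$ the stoichiometry matrix. Let $W_0$ and $W_1$ be the diagonal matrices of reaction fluxes and concentrations.

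By [4, Theorem 1 and Remark 2], the stationary covariance $\Xi$ of the mode with spatial frequency $\omega$ satisfies, in the linear noise approximation,
$$(K-\mu D)\Xi+\Xi(K-\mu D)^\top+S_0W_0S_0^\top+2\mu DW_1=0,\qquad \mu=4\sin^2\frac\omega2 .$$
Here $\mu$ is the negative of the gain $\lambda$ of [4]. Independent Poisson copy numbers would give $\Xi=W_1$, so we normalize by
$$P=W_1^{-1/2}\Xi W_1^{-1/2},\quad A=W_1^{-1/2}KW_1^{1/2},\quad B=W_1^{-1/2}S_0W_0S_0^\top W_1^{-1/2}\succeq0 .$$
With $A_\mu=A-\mu D$, the equation becomes
$$A_\mu P(\mu)+P(\mu)A_\mu^\top+B+2\mu D=0 .\tag{1}$$

A network, or a matrix family $A_\mu$, has *margin* $\Gamma\ge0$ if $A_\mu+\Gamma I$ is Hurwitz for all $\mu\in[0,4]$. It is *stable* if it has margin $0$. In that case $P$ is the cost of the dual system:
$$z(0)^\top P(\mu)z(0)=\int_0^\infty z^\top(B+2\mu D)z\,dt,\qquad \dot z=A_\mu^\top z .\tag{2}$$

For $\kappa,M\ge1$, let $\mathcal C(\kappa,M)$ be the class of stable networks with
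$$\max_i d_i\le\kappa\min_i d_i,\qquad \|P(\mu)\|\le M\quad(0\le\mu\le4).$$
The number of species and the rate laws are unrestricted. Note that $\|P\|\le\mathrm{tr}\,P$, which is the squared $\mathcal H_2$ norm of the subsystem in [4] with normalized outputs.

We observe $\mathcal M_1$, whose spectrum is $F(\mu)=P_{11}(\mu)$. Integrals in $d\omega$ are over $[0,\pi]$, with $\mu=4\sin^2(\omega/2)$. On a periodic chain whose length tends to infinity, the correlation coefficient of $\mathcal M_1$ between voxels at distance $j$ tends to
$$\mathrm{corr}(j)=\frac{\int F\cos(j\omega)\,d\omega}{\int F\,d\omega}.$$
Following the usual definition in optics [11], the *coherence length* is
$$L=\sum_{j\in\mathbb Z}\mathrm{corr}(j)^2=\frac{\pi\int F^2\,d\omega}{\left(\int F\,d\omega\right)^2}.$$

Let $F_*$ be the maximum of $F$, attained at the frequency $\omega_*$. We consider patterns, so $\omega_*>0$. The *number of coherent periods* is $L$ divided by the wavelength:
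$$\mathcal N=\frac{\omega_*L}{2\pi}\le\frac{\omega_*F_*}{2\int F\,d\omega}.\tag{3}$$

Throughout the paper,
$$c=\frac{\kappa+1}{2\sqrt\kappa},\qquad s=\frac{\kappa-1}{2\sqrt\kappa},\qquad \chi=\frac{c-1}2,\qquad a=\chi M .$$
These constants satisfy $c^2-s^2=1$ and, for $\kappa>1$, $\chi^{-1}+(1+\chi)^{-1}=4c/s^2$.

## 3 Analysis of spectral peaks

### 3.1 Comparison of two spatial frequencies

Power at one frequency forces power at every other nonzero frequency, as the next theorem shows.

**Theorem 1.** *Take a stable network with $\max d_i\le\kappa\min d_i$. Let $\nu\in(0,4]$ and $M\ge1$ satisfy $\|P(\nu)\|\le M$. Then, for all $\mu\in[0,4]$,*
$$P(\mu)\succeq H(\mu,\nu)P(\nu),\qquad H(\mu,\nu)=\frac{\mu}{\nu+M\max\{\chi(\nu-\mu),\,(1+\chi)(\mu-\nu)\}} .\tag{4}$$

**Proof.** Let $d=\min d_i$. Since $(D-dI)(\kappa dI-D)\succeq0$, every vector $v$ satisfies
$$2\sqrt\kappa\,d\,|v||Dv|\le|Dv|^2+\kappa d^2|v|^2\le(1+\kappa)d\,v^\top Dv .$$
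This is the Kantorovich inequality $|v||Dv|\le c\,v^\top Dv$.

Write $X=P(\nu)$. From $\|X-\frac M2I\|\le\frac M2$ we obtain
$$\left|v^\top DXv-\tfrac M2v^\top Dv\right|\le\tfrac M2\,c\,v^\top Dv .$$
This gives a bound on a Jordan product (compare [12]):
$$-2\chi MD\preceq DX+XD\preceq2(1+\chi)MD .\tag{5}$$

By (1), the matrix $Z=P(\mu)-HX$ solves $A_\mu Z+ZA_\mu^\top+R=0$, where
$$R=(1-H)B+2\mu D-H\left[2\nu D+(\mu-\nu)(DX+XD)\right].$$
We have $H\le1$ because $M\ge1$. By (5) and the definition of $H$, the last two terms together are positive semidefinite. Hence $R\succeq0$, and $Z\succeq0$ because $A_\mu$ is Hurwitz. □

Thus a peak cannot fall off faster than the reciprocal of the distance from its center. The factor $H$ is optimal (Proposition 3). The diffusion noise is essential: if $2\mu D$ were removed from (1), rescaling $B$ would change $M$ without changing the shape of the spectrum.

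### 3.2 Limits on the coherence length

**Corollary 1.** *Every network in $\mathcal C(\kappa,M)$ satisfies*
$$\mathcal N\le\frac{3a}{2\ln(1+a)},$$
*where the right-hand side is $3/2$ for $a=0$.*

**Proof.** Let $\nu=\mu(\omega_*)$ and $\omega=u\omega_*$ with $0\le u\le1$. Concavity of the sine gives $\mu/\nu\ge u^2$. By Theorem 1,
$$\frac{F}{F_*}\ge\frac{u^2}{1+a(1-u^2)}\ge\frac{u^2}{1+a(1-u^3)} .$$
The last function has integral $\ln(1+a)/(3a)$ over $[0,1]$. Now apply (3). □

**Remark 1.** If $D=dI$ and $\omega_*<\pi$, then $\mathcal N<1$. Indeed, (2) shows that $F(\mu)/\mu$ is the Laplace transform of a nonnegative function, so it is log-convex. The tangent of its logarithm at the peak gives $F/F_*\ge te^{1-t}$ with $t=\mu/\nu$. The claim follows as above, since $\int_0^1u^2e^{1-u^2}du=0.515\ldots>1/2$. □

The main result identifies the exact optimum for large $M$.

**Theorem 2.** *Fix $\kappa>1$ and $\omega_0\in(0,\pi)$, and put*
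$$L_{\max}(M)=\frac{\pi(\kappa-1)^2}{32\sqrt\kappa\,(\kappa+1)}\,\cot\frac{\omega_0}{2}\;\frac{M}{\ln M}.$$

*(a) Any family of networks in $\mathcal C(\kappa,M)$ with $M\to\infty$ and $\omega_*\to\omega_0$ satisfies $L\le(1+o(1))L_{\max}(M)$.*

*(b) For each $\Gamma\ge0$, there is such a family with $L\sim L_{\max}(M)$ and $F_*\sim M$. It consists of bimolecular mass-action networks with diffusion rates $\kappa^{\pm1/2}$ and margin $\Gamma$.*

Here *bimolecular* means that each reaction has at most two reactant molecules. Part (b) is proved in Section 4.

**Proof of (a).** We have $L_{\max}=\pi/(4\ell)$, where
$$\ell=\frac{4c}{s^2}\tan\frac{\omega_0}2\,\frac{\ln M}M .\tag{6}$$
Let $f=F/F_*$ and $H=H(\mu,\mu(\omega_*))$, so that $H\le f\le1$. Uniformly for $M^{-1}\ln M\le|\omega-\omega_*|\le1/\ln M$,
$$H=(1+o(1))\frac{\tan(\omega_0/2)}{\chi_\pm M|\omega-\omega_*|}=o(1),$$
with $\chi_-=\chi$ on the left of the peak and $\chi_+=1+\chi$ on the right. Hence $\int\min(f,\delta)\,d\omega\ge(1-o(1))\ell$ for each fixed $\delta\in(0,1)$.

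For $0\le f\le1$ we have $f^2\le(1+\delta)f-\min(f,\delta)$. Writing $I_f=\int f\,d\omega$, we get
$$\frac L\pi\le\frac{(1+\delta)I_f-(1-o(1))\ell}{I_f^2}\le\frac{(1+\delta)^2}{4(1-o(1))\ell}.$$
Let $M\to\infty$ and then $\delta\to0$. □

The proof indicates what an optimal spectrum should look like. It has a flat top of width $\ell$ that carries half of the variance, and its two tails follow (4).

## 4 Construction of optimal networks

In this section $\kappa>1$ and $d_\pm=c\pm s=\kappa^{\pm1/2}$. We first show that the dual system (2) may be designed with an arbitrary diffusion matrix, at an explicit cost. We then allow its coefficients to depend on time.

### 4.1 Realization of an arbitrary diffusion matrix

We need a standard singular perturbation fact, uniformly in $\mu$.

**Lemma 1.** *Let $\mathcal A(\mu)$ and $\mathcal R(\mu)=\mathcal R(\mu)^\top$ be continuous $2\times2$ block matrices on $[0,4]$. Assume that $\mathcal A_{11}$ has margin $\Gamma$, that $A_f$ is Hurwitz, and that $R_f$ is symmetric. Then $\mathcal A_\gamma=\mathcal A+\gamma(0\oplus A_f)$ has margin $\Gamma$ for large $\gamma$. As $\gamma\to\infty$, the solution of*
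$$\mathcal A_\gamma X+X\mathcal A_\gamma^\top+\mathcal R+\gamma(0\oplus R_f)=0$$
*converges uniformly to $X_1\oplus X_2$, where $X_1$ and $X_2$ solve the Lyapunov equations with data $(\mathcal A_{11},\mathcal R_{11})$ and $(A_f,R_f)$.*

**Proof.** Divide every block equation except the $(1,1)$ equation by $\gamma$. The resulting linear system is continuous in $(1/\gamma,\mu)$. At $1/\gamma=0$ it is nonsingular, with the stated solution. Compactness gives uniform convergence.

Apply the same argument to $\mathcal A+\Gamma I$ with $\mathcal R=I$ and $R_f=I$. The solution is then positive definite for large $\gamma$, and Lyapunov's theorem gives the margin. □

For an operator $E$ on a Euclidean space, define the symmetric operator $V(E)$ by
$$\langle Y,V(E)Y\rangle=\frac{c\|Y\|^2-2\langle Y,EY\rangle+c\|EY\|^2}{s^2}.\tag{7}$$
It is positive definite because $c>1$.

**Proposition 1.** *Let $E$ and $\mathcal G$ be real square matrices of sizes $m$ and $1+m$, and assume that $\mathcal G-\mu(d_-\oplus E)$ has margin $\Gamma$. Define $\Pi(\mu)$ by*
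$$z(0)^\top\Pi z(0)=2\mu\int_0^\infty z^\top\big(d_-\oplus V(E)\big)z\,dt,\qquad \dot z=\big(\mathcal G-\mu(d_-\oplus E)\big)z .$$
*For every $\varepsilon>0$, there is a mass-action network with diffusion rates $d_\pm$, margin $\Gamma$ and $|F-\Pi_{11}|\le\varepsilon$ on $[0,4]$. It can be chosen in either of two ways:*

*(a) with $1+2m$ species and $\|P(\mu)\|\le\|\Pi(\mu)\|+\varepsilon$ on $[0,4]$;*

*(b) bimolecular, with $\|P(\mu)\|\le\max\{1,\|\Pi(\mu)\|\}+\varepsilon$ on $[0,4]$.*

Fast reactions have been used before to produce cross-diffusion [13] and to lower reaction orders [14]. What is needed here is control of the noise in all species, including the auxiliary ones.

**Proof.** *Step 1: a system with $B=0$.* Take $1+m$ species with rate $d_-$, including $\mathcal M_1$, and $m$ species with rate $d_+$. In a suitable orthonormal basis that keeps the first coordinate,
$$D=d_-\oplus\begin{pmatrix}cI&sI\\ sI&cI\end{pmatrix}.$$
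Write the dual state as $(z,Y')$ with $z=(y_0,Y)$, and put $U=Y'-s^{-1}(E-cI)Y$. Define $A$ by
$$A^\top(z,Y')=(\mathcal Gz,\,-\gamma U).$$
Since $cY+sY'=EY+sU$, the dual system is
$$\dot z=\big(\mathcal G-\mu(d_-\oplus E)\big)z-\mu(0,sU),\qquad \dot U=-\gamma U+(\text{terms independent of }\gamma).$$
On $U=0$, the quadratic form of $D$ equals $d_-y_0^2+Y^\top V(E)Y$.

Apply Lemma 1 to the transposed drift in the coordinates $(z,U)$, with $A_f=-I$ and $R_f=0$. For large $\gamma$, the family $A_\mu$ has margin $\Gamma$, and the solution of (1) with $B=0$ is uniformly close to $\Pi\oplus0$. Fix this $A$, written in species coordinates.

*Step 2: mass-action kinetics.* Set all equilibrium concentrations to $1$, and let $\mathcal K_j$ be the complex $2^r\mathcal M_j$. For each nonzero $A_{ij}$, introduce two reactions, each with equilibrium flux $2^{-r}|A_{ij}|$:
$$\begin{array}{lll}
\mathcal K_j\to\mathcal K_j+\mathcal M_i, & \mathcal M_i\to\emptyset & \text{if }A_{ij}>0,\\
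\mathcal K_j+\mathcal M_i\to\mathcal K_j, & \emptyset\to\mathcal M_i & \text{if }A_{ij}<0.
\end{array}$$
With $\Theta=\mathrm{diag}(\sum_j|A_{ij}|)$, the Jacobian is $A-2^{-r}\Theta$ and the reaction noise is $B=2^{1-r}\Theta$. Taking $r$ large proves (a).

*Step 3: bimolecular kinetics.* Keep $r$ fixed and put $\mathcal M_{j,0}=\mathcal M_j$. For $1\le l\le r$, add a species $\mathcal M_{j,l}$ with diffusion rate $d_-$ and equilibrium concentration $\zeta^{2l}$. Give it the reactions
$$2\mathcal M_{j,l-1}\to2\mathcal M_{j,l-1}+\mathcal M_{j,l},\qquad \mathcal M_{j,l}\to\emptyset,$$
both with equilibrium flux $\gamma'\zeta^{2l}$. In Step 2, replace $\mathcal K_j$ by one molecule of $\mathcal M_{j,r}$, keeping the equilibrium fluxes.

The normalized fluctuation $v_{j,l}$ of $\mathcal M_{j,l}$ has reaction drift $\gamma'(2\zeta v_{j,l-1}-v_{j,l})$ and independent reaction noise of intensity $2\gamma'$. The reaction drift of $v_{i,0}$ is
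$$\sum_jA_{ij}(2\zeta)^{-r}v_{j,r}-2^{-r}\Theta_{ii}v_{i,0}.$$

Use $v_{j,l}-(2\zeta)^lv_{j,0}$ as the fast variables in Lemma 1. The slow block is the system of Step 2. The fast block has $R_f=2I$ and $A_f=-I+2\zeta\,\mathsf S$, where $\mathsf S$ is a nilpotent shift. As $\zeta\to0$, the fast covariance and the change of variables both tend to the identity. Choose $\zeta$ small and then $\gamma'$ large. The new spectral matrix is then uniformly close to the direct sum of that of Step 2 and an identity matrix, which proves (b). □

### 4.2 Realization of time-dependent systems

A *schedule* is a finite sequence of stages of finite duration, together with an initial vector $Y_{\rm in}$. Each stage has a finite-dimensional Euclidean state space and an equation
$$\dot Y=(G(t)-\mu E)Y,$$
with $G$ continuous and $E$ constant. Consecutive stages are joined by linear maps. None of these data depends on $\mu$.

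The cost accumulates at the rate $2\mu\langle Y,V(E)Y\rangle$. Let $Q(t,\mu)$ be the operator of the cost remaining at time $t$, and let
$$J(\mu)=\langle Y_{\rm in},Q(0,\mu)Y_{\rm in}\rangle .$$

**Proposition 2.** *For every schedule and all $\varepsilon>0$, $\Gamma\ge0$, there is a bimolecular mass-action network with diffusion rates $d_\pm$ and margin $\Gamma$ such that, on $[0,4]$,*
$$|F(\mu)-J(\mu)|\le\varepsilon,\qquad \|P(\mu)\|\le\max\Big\{1,\ J(\mu),\ \sup_t\|Q(t,\mu)\|\Big\}+\varepsilon .$$

The proof turns time into position along a cascade. This is a discrete form of the familiar device of adding time as a coordinate [15].

**Proof.** Use orthonormal coordinates. Divide the stages into cells $k=1,\dots,k_0$ of lengths $h_k\le h$, with right endpoints $t_k$. On cell $k$, put $G_k=G(t_k)-\mu E$ and $V_k=V(E)$. Let $\Lambda_1$ map $1\in\mathbb R$ to $Y_{\rm in}$. For $k>1$, let $\Lambda_k$ be the junction map if cell $k$ begins a stage, and the identity otherwise.

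For a further parameter $h_0>0$, consider a scalar $Y_0$ and vectors $Y_k$. With $Z_k=Y_k/\sqrt{h_k}$ for $k\ge0$, let
$$\dot Y_0=-\Big(\frac1{2h_0}+\mu d_-\Big)Y_0,\qquad h_k\dot Z_k=\Lambda_kZ_{k-1}-Z_k+h_kG_kZ_k .$$
In the variables $Y_k$, this system has the form required by Proposition 1. It is block triangular, so it has margin $\Gamma$ when $h_0$ and $h$ are small. We estimate its matrix $\Pi$.

*Upper bound.* Define $Q_k$ backward by
$$Q_k-h_k(Q_kG_k+G_k^\top Q_k)=\Lambda_{k+1}^\top Q_{k+1}\Lambda_{k+1}+2\mu h_kV_k,$$
omitting the first term on the right for $k=k_0$. This is a Lyapunov equation for the Hurwitz matrix $h_kG_k-I/2$, so $Q_k\succeq0$. It is also the implicit Euler scheme for the differential equation of $Q$. Therefore $Q_k-Q(t_k,\mu)\to0$ and $J_h:=\Lambda_1^\top Q_1\Lambda_1\to J$ uniformly as $h\to0$, with left limits taken at the junctions.

By the Cauchy–Schwarz inequality for the form $Q_k$,
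$$\frac d{dt}Y_k^\top Q_kY_k\le Z_{k-1}^\top\Lambda_k^\top Q_k\Lambda_kZ_{k-1}-Z_k^\top\Lambda_{k+1}^\top Q_{k+1}\Lambda_{k+1}Z_k-2\mu Y_k^\top V_kY_k .$$
Put $e=2\mu d_-h_0$ and $Q_0=(J_h+e)/(1+e)$. Then
$$\frac d{dt}Q_0Y_0^2=-J_hZ_0^2-2\mu d_-Y_0^2 .$$
The sum of these relations telescopes, and integration gives $\Pi\preceq\bigoplus_{k\ge0}Q_k$.

*Lower bound.* Start from $Y_0=1$ with all other variables zero. The Fourier transforms in time satisfy $\hat Z_k(\sigma)=\zeta_k(\sigma)\hat Z_0(\sigma)$, where
$$\zeta_0=1,\qquad \zeta_k=\big((1+i\sigma h_k)I-h_kG_k\big)^{-1}\Lambda_k\zeta_{k-1}.$$
This is again an implicit Euler scheme. If $Y(t)$ is the trajectory of the schedule, then $\zeta_k-e^{-i\sigma t_k}Y(t_k)\to0$ uniformly in $k$, $\mu$ and bounded $\sigma$.

The function $\hat Z_0$ does not depend on $h$, and its $L^2$ tails are small uniformly in $\mu$. Moreover, $\int Z_0^2\,dt=1/(1+e)$. Plancherel's theorem now gives
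$$\Pi_{11}\ge\frac{J+e}{1+e}-o(1)$$
uniformly as $h\to0$. Choose $h_0$ small, then $h$ small, and apply Proposition 1(b). □

A first application is the sharpness of Theorem 1.

**Proposition 3.** *Let $\kappa>1$, $M>1$ and $\varepsilon>0$, and let $\mu\ne\nu$ lie in $(0,4]$. Some stable bimolecular network with diffusion rates $d_\pm$ satisfies $\|P(\nu)\|\le M$ and $F(\mu)\le(H(\mu,\nu)+\varepsilon)F(\nu)$.*

**Proof.** Take one scalar stage with $Y_{\rm in}=1$, $E=\mathrm{sign}(\mu-\nu)$ and $G=\nu E-g$, where $g>0$. By (7), $V(1)=1/(1+\chi)$ and $V(-1)=1/\chi$. The remaining cost is largest at $t=0$. As the duration increases,
$$J(\nu)\uparrow\frac{\nu V(E)}g,\qquad J(\mu)\uparrow\frac{\mu V(E)}{g+|\mu-\nu|}.$$
When $\nu V(E)/g=M$, the second limit divided by the first is $H(\mu,\nu)$. Take $g$ slightly larger than this value and apply Proposition 2. □

### 4.3 Proof of Theorem 2(b)

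Let $\nu=\mu(\omega_0)$ and $x=\mu-\nu$. Generators of the form $G(t)-xE$ are admissible in a schedule. With $\ell$ from (6), put $w=\ell\sin\omega_0$. The band $|x|\le w$ has length $(1+o(1))\ell$ in $\omega$, and $1/w=o(M)$. Also, $|x|$ is comparable to $|\omega-\omega_0|$ on $[0,\pi]$.

Fix $\varepsilon\in(0,1/10)$. The parameters $\alpha_j,b_j,\eta,\delta,\theta$ below are chosen in this order, independently of $M$.

**The basic block.** We use an oscillator with vanishing damping, of the kind that appears in accelerated gradient methods [16]:
$$\dot p=-\xi q,\qquad \dot q=\xi p-\frac2{1+t}\,q .\tag{8}$$
The norm $|(p,q)|$ never increases. The solution starting from $(1,0)$ is
$$p=\frac u{1+t},\qquad q=\frac{p-\dot u}{\xi(1+t)},\qquad u=\cos\xi t+\frac{\sin\xi t}\xi .$$
Since $u^2+\dot u^2/\xi^2=1+\xi^{-2}$, it satisfies
$$|(p,q)|\le\min\Big\{1,\frac{2+|\xi|}{|\xi|t}\Big\},\qquad p\ge1-|\xi|t .\tag{9}$$
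As $\xi\to0$ with $\xi t=v$ fixed, $(p,q)$ tends to $(\mathrm{sinc}\,v,-\mathrm{sinc}'\,v)$, where $\mathrm{sinc}\,v=\sin v/v$.

**Stage 1: the tails.** There is a finite convex combination $\psi(v)=\sum_j\alpha_j\,\mathrm{sinc}(b_jv)$, with $b_j>0$, such that
$$\int_{\mathbb R}(\psi^2+\psi'^2)\,dv\le2(1+\varepsilon).\tag{10}$$
To obtain it, approximate the Cauchy density from below by an even, compactly supported step function that is nonincreasing on $[0,\infty)$. After normalization, this function is a mixture of uniform densities on intervals $[-b_j,b_j]$. Let $\psi$ be its Fourier transform. If the mass before normalization is $m_1$, Plancherel's theorem bounds the integral in (10) by $2/m_1^2$.

Run copies $(p_j,q_j)$ of (8) with $\xi=b_jx$, each starting from $(1,0)$. Collect them in a vector $Y$, so that $E(p_j,q_j)=b_j(q_j,-p_j)$. Put $y(Y)=\sum_j\alpha_jp_j$. We give this stage the Euclidean norm
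$$\|Y\|^2=y(Y)^2+\eta^2|Y|^2,\qquad 0<\eta\le1,$$
where $|\cdot|$ is the standard norm.

As $x\to0$ with $xt=v$ fixed, $y(Y)\to\psi(v)$ and $y(EY)\to-\psi'(v)$. By (7), (9) and dominated convergence, the limits
$$k_\pm=\lim_{x\to0^\pm}|x|\int_0^\infty\langle Y,V(E)Y\rangle\,dt$$
exist, and
$$k_++k_-=\frac1{s^2}\int_{\mathbb R}\big(c\psi^2+2\psi\psi'+c\psi'^2\big)\,dv+O(\eta^2).$$
The middle term integrates to zero. Choose $\eta$ so that $k_++k_-\le(1+2\varepsilon)\,2c/s^2$.

Put $\bar b=\max b_j$ and $\delta=\varepsilon\eta/(2\bar b)$. End the stage at time $T=\delta/w$, and pass on only the scalar $y_T=y(Y(T))$.

By (9), the cost $J_1$ of this stage is $O(\min\{T,1/|x|\})$. As $x\to0^\pm$, it is at most $(2\nu k_\pm+o(1))/|x|$, uniformly in $T$. Since $T\le M$ for large $M$, and $\nu/\mu'(\omega_0)=\tan(\omega_0/2)$,
$$\int J_1\,d\omega\le\Big(2\tan\frac{\omega_0}2\,(k_++k_-)+o(1)\Big)\ln M\le(1+2\varepsilon+o(1))M\ell .\tag{11}$$
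From (9) we also obtain
$$|y_T|\le1,\qquad y_T\ge1-\frac\varepsilon2\quad(|x|\le w),\qquad \int y_T^2\,d\omega\le C_1\ell,\tag{12}$$
where $C_1$ does not depend on $M$.

**Stages 2 and 3: the flat top.** Choose $0<\theta\le\min\{\varepsilon,\eta\}$ with $C_1\theta^2\le\varepsilon$, and put $X=8/\theta^2$. All remaining stages carry the standard norm.

Stage 2 is one block (8), run in the slow time $wt\in[0,2/\theta]$ with $\xi=\theta^2x/(4w)$. It starts from $(y_T,0)$ and passes on its first coordinate. By (9), its gain is at least $1-\theta/2$ for $|x|\le w$, and at most $\theta$ in modulus for $|x|\ge Xw$.

Stage 3 sharpens this filter by a threshold vote. It multiplies its scalar input by $(1,0)^{\otimes N_0}\in(\mathbb R^2)^{\otimes N_0}$. It then rotates every factor at angular velocity $x/X$ for a time $1/w$. Its exit map is the orthogonal projection onto the basis tensors having at most $N_0\sin^2((1+\theta/2)/X)$ factors equal to $(0,1)$.

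The squared gain of Stage 3 is the probability that a binomial variable with parameters $N_0$ and $\sin^2(x/(Xw))$ does not exceed this threshold. By Chebyshev's inequality, we can fix $N_0$, depending only on $\theta$, so that the gain is at least $1-\theta/2$ for $|x|\le w$ and at most $\theta$ for $(1+\theta)w\le|x|\le Xw$.

The modulus $\phi(x)$ of the combined gain therefore satisfies
$$\phi\le1,\qquad \phi\ge1-\theta\quad(|x|\le w),\qquad \phi\le\theta\quad(|x|\ge(1+\theta)w).\tag{13}$$
Neither stage increases norms. Their durations are $O(1/w)$, and their matrices $E$ do not depend on $M$. Their cost is thus $J_{23}=O(y_T^2/w)$, and (12) gives $\int J_{23}\,d\omega=O(1)$.

**Stage 4: the amplitude.** Take $G=0$ and $E=\beta I$, where $\beta>0$ solves $V(\beta)/\beta=M$. A solution exists for large $M$. Let the duration be $M/\beta$. A unit input then costs $M(1-e^{-2\mu M})$, so
$$J_4=M(1-e^{-2\mu M})\,\phi^2y_T^2 .$$
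By (12) and (13), $\int J_4\,d\omega\le(1+2\varepsilon+o(1))M\ell$.

Recall that $M\ell\to\infty$. For large $M$, the total cost $J=J_1+J_{23}+J_4$ therefore satisfies
$$\int J\,d\omega\le(2+5\varepsilon)M\ell,\qquad J\ge(1-4\varepsilon)M\quad(|x|\le w).\tag{14}$$
Moreover, $J\le M+o(M)$ everywhere, and $J\le\varepsilon^2M+o(M)$ for $|x|\ge2w$.

**The cost from an arbitrary state.** To control the unobserved species, we must bound $Q$. From a state $Y$ in Stages 2–4, the remaining cost is at most $(M+O(1/w))\|Y\|^2$.

Now start from any $Y$ at any time in Stage 1. Stages 1–3 cost $O(1/w)\|Y\|^2$, and Stage 4 costs at most $M\phi^2y_T^2$. The standard norm does not increase in Stage 1, and $|Y|\le\|Y\|/\eta$. Hence
$$|y_T|\le\frac{\|Y\|}\eta,\qquad |y_T|\le|y(Y)|+\frac{\bar b\,|x|\,T}{\eta}\|Y\| .$$
For $|x|\ge2w$, the first bound and (13) give $\phi|y_T|\le\|Y\|$. For $|x|\le2w$, the second gives $|y_T|\le(1+\varepsilon)\|Y\|$. Consequently,
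$$\sup_{t,\mu}\|Q(t,\mu)\|\le(1+\varepsilon)^2M+o(M).$$

**Completion of the proof.** Apply Proposition 2 with error $1$. For large $M$, it yields a bimolecular network in $\mathcal C(\kappa,(1+3\varepsilon)M)$ with margin $\Gamma$. Its peak lies in $|x|<2w$, and $F_*\ge(1-4\varepsilon)M-1$. By (14),
$$L\ge(1-o(1))\frac{(1-4\varepsilon)^2}{(2+5\varepsilon)^2}\,\frac\pi\ell .$$
Replace $M$ by $M/(1+3\varepsilon)$, and let $\varepsilon\to0$ sufficiently slowly as $M\to\infty$. Together with part (a), this proves (b). □

## 5 Dependence on the number of species

The networks of Section 4 grow with $M$. The following theorem shows that growth is necessary when the wavelength is at least four voxels. Recall that $a=\chi M$.

**Theorem 3.** *Among networks in $\mathcal C(\kappa,M)$ with $n$ species and $\omega_*\le\pi/2$, the following hold.*

*(a) If $n=2$, then $\mathcal N\le24\sqrt{1+8a}$.*

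*(b) For every $n$, $\mathcal N\le C_n(1+a)^{1-1/(n^2+n+1)}$, where $C_n$ depends only on $n$.*

*(c) There is an absolute constant $C_0$ such that, whenever $m\ge2$ and $a\ge C_0^m$, some mass-action network with $n=4m+1$ and unrestricted reaction orders has $\mathcal N\ge a^{1-1/m}/(C_0m^3)$.*

**Proof.** For (a) and (b), let $\nu=\mu(\omega_*)\le2$ and $f(z)=F(\nu(1+z))/F_*$. On $[0,\omega_*]$ we have $d\mu/d\omega\le2\sin\omega_*\le2\nu/\omega_*$. Thus (3) gives
$$\mathcal N\le\Big(\int_{-1}^0f\,dz\Big)^{-1}.\tag{15}$$

*(a)* Put $\tau=-\mathrm{tr}A_\mu$, $\Delta=\det A_\mu$ and $R=B+2\mu D$. The classical solution of a $2\times2$ Lyapunov equation is
$$P=\frac{\Delta R+(\mathrm{adj}A_\mu)R(\mathrm{adj}A_\mu)^\top}{2\tau\Delta}.\tag{16}$$
We claim that both roots of the quadratic $\Delta$ are at distance at least $\eta\nu$ from $\nu$, where $\eta=(1+8a)^{-1/2}$. This is clear for a root whose real part is outside $(0,4)$.

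Otherwise, write the root as $\mu+i\sigma$ with $0<\mu<4$. Stability gives $\sigma\ne0$, so $\Delta'(\mu)=0$ and $\Delta(\mu)=d_1d_2\sigma^2$. For this estimate, label the species so that $d_1\le d_2$. The condition $\Delta'(\mu)=0$ says that the diagonal of $A_\mu$ is $(td_1,-td_2)$ for some $t$. Since $\mathrm{tr}A<0$,
$$\tau=t(d_2-d_1)>\mu(d_1+d_2).$$
It follows from (16) that
$$M\ge\frac{\mu d_1(td_2)^2}{\tau\Delta}\ge\frac{\mu^2}{\sigma^2}\,\frac{d_2(d_1+d_2)}{(d_2-d_1)^2}\ge\frac{\mu^2}{8\chi\sigma^2}.$$
The last step uses $(d_2-d_1)^2\le2(d_1+d_2)(\sqrt{d_2}-\sqrt{d_1})^2$ and $(\sqrt{d_2}-\sqrt{d_1})^2\le4\chi d_2$. Therefore
$$\nu\le|\nu-\mu|+\sqrt{8a}\,|\sigma|\le\sqrt{1+8a}\,|\mu+i\sigma-\nu|,$$
which proves the claim.

On $[(1-\eta)\nu,\nu]$ we now have $\Delta\le4\Delta(\nu)$ and $\tau\le\tau(\nu)$. By (16), $\tau\Delta F$ is a polynomial of degree at most three, and it is nonnegative on this interval. Simpson's rule is exact for it, so its mean is at least one sixth of its value at $\nu$. Hence $\int_{-1}^0f\,dz\ge\eta/24$, and (15) proves (a).

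*(b)* Let $\bar n=n(n+1)/2$. By Cramer's rule, as in [8], $f$ is rational, with numerator and denominator of degree at most $\bar n$. Put $b=1+a$ and $\rho=b^{1/(2\bar n+1)}$. If $\rho\le8$, Corollary 1 suffices, so assume $\rho>8$.

Divide $1/b<|z|<1$ into $2\bar n+1$ annuli of ratio $\rho$. One of them, say $r<|z|<\rho r$, contains no zero or pole of $f$. There we can write $f(z)=\alpha z^k\Phi(z)$, with $\alpha$ real and $|k|\le\bar n$. Here $\Phi$ is a product of at most $2\bar n$ factors of the form $(1-z_j/z)^{\pm1}$ with $|z_j|\le r$, or $(1-z/z_j)^{\pm1}$ with $|z_j|\ge\rho r$.

For real $z$ with $2r\le|z|\le\rho r/2$, we have $4^{-\bar n}\le\Phi(z)\le4^{\bar n}$. Since $f$ is positive for both signs of $z$, the exponent $k$ is even and $\alpha>0$.

For negative $z$ in this range, Theorem 1 gives
$$f(z)\ge\frac{1+z}{1+a|z|}\ge\frac1{4b|z|}.$$
Thus $\alpha|z|^{k+1}\ge4^{-\bar n-1}/b$ at both ends of the range. Since $k+1\ne0$, the two end values differ by a factor of at least $\rho/4$. Consequently,
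$$\int_{-1}^0f\,dz\ge4^{-\bar n}\alpha\int_{2r}^{\rho r/2}t^k\,dt\ge\frac{\rho/4-1}{4^{2\bar n+1}(\bar n+1)\,b},$$
and (15) proves (b).

*(c)* In this part, $\lesssim$ and $\gtrsim$ involve absolute constants only. Put $x=\mu-1$, $\rho^m=a/(17(m+1))$ and $r_k=\rho^{-k}$. Then $\rho\ge C_0/8$, and we take $C_0\ge16$. With $y_0\in\mathbb R$ and $y_1,\dots,y_m\in\mathbb C$, consider
$$\dot y_0=-(1+\mu d_-)y_0,\qquad \dot y_k=\big(-r_k+i(-1)^kx\big)y_k+r_{k-1}y_{k-1}.$$
This stable system has the form required by Proposition 1, with $E$ skew and orthogonal on $\mathbb R^{2m}$. Hence $V(E)=v_0I$, where $v_0=2c/s^2\in[d_-,1/\chi]$.

The norm $|y|_1=\sum_k|y_k|$ does not increase, and $r_k\int_0^\infty|y_k|\,dt\le|y(0)|_1$. Therefore
$$\int_0^\infty|y|^2dt\le|y(0)|_1^2\sum_kr_k^{-1}\le2(m+1)\rho^m|y(0)|^2 .$$
It follows that $\|\Pi\|\le16(m+1)\rho^m/\chi<M$.

Now start from $y_0=1$ with the other variables zero. Then
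$$\hat y_k(\sigma)=\frac1{r_k(1+\mu d_-+i\sigma)}\prod_{j=1}^k\frac{r_j}{r_j+i(\sigma-(-1)^jx)} .$$
For $k=0,1$ this gives $\int|y_k|^2dt\le\rho/2$. For $k\ge2$, keep the last two factors of the product and convolve the two Cauchy densities:
$$\int|y_k|^2dt\le\frac\rho2\,\frac{r_k+r_{k-1}}{(r_k+r_{k-1})^2+4x^2}.$$
Hence $\int\Pi_{11}\,d\omega\lesssim v_0m\rho$, and $\Pi_{11}\lesssim v_0\rho$ for $|x|\ge1/2$.

If $|x|\le r_{m-1}$ and $|\sigma-(-1)^mx|\le r_m$, then
$$|r_m\hat y_m(\sigma)|^2\gtrsim\prod_{l\ge0}(1+9\cdot4^{-l})^{-1}>0 .$$
Thus $\Pi_{11}\gtrsim v_0\rho^m$ for $|x|\le r_{m-1}$, and $\int\Pi_{11}^2\,d\omega\gtrsim v_0^2\rho^{m+1}$.

Apply Proposition 1(a) with a sufficiently small error. The resulting network has $4m+1$ species and lies in $\mathcal C(\kappa,M)$. For large $C_0$, its peak lies in $1/2<\mu<3/2$, and
$$\mathcal N\gtrsim\rho^{m-1}/m^2\gtrsim a^{1-1/m}/m^3 .\qquad\square$$

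**Remark 2.** The order in (a) is that of a Lorentzian peak of height $M$ and width $M^{-1/2}$, the shape met near a simple Turing threshold. By (c), thirteen species already give the exponent $2/3$. Taking $m=\lfloor\log_{C_0}a\rfloor$ for large $a$, we see that $O(\ln a)$ species give $\mathcal N\gtrsim a/\ln^3a$. □

## 6 Numerical illustration

The Gray–Scott example of [4] has $\kappa=6$ and $32$ voxels, and its reported peak is at the mode $\omega_7=6\pi/32$. For this mode and its neighbor $\omega_6=5\pi/32$, we have $\nu\approx0.3371$ and $\mu\approx0.2362$. Theorem 1 gives
$$\Xi_6\succeq\frac{0.70}{1+0.065\,M}\,\Xi_7 .$$
The same inequality holds for every stable network with this diffusion ratio. Neither new rate constants nor additional species can separate the two modes further, unless the fluctuations at $\omega_7$ become larger.

By Corollary 1, ten coherent periods require $\chi M>20$. Table 1 lists the resulting conditions. Since $\chi\sim(\kappa-1)^2/16$ as $\kappa\to1$, the necessary fluctuation level grows at least as fast as $(\kappa-1)^{-2}$.

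**Table 1.** Fluctuation level necessary for $\mathcal N\ge10$.

| $\kappa$ | $\chi$ | $M$ must exceed |
|---|---|---|
| $1$ | $0$ | impossible for any $M$ |
| $1.1$ | $5.68\times10^{-4}$ | $35000$ |
| $2$ | $0.0303$ | $650$ |
| $6$ | $0.214$ | $93$ |

## 7 Conclusion

We have shown that, in the linear noise approximation, the noise that accompanies diffusion gives every spectral peak heavy tails. For a fixed diffusion ratio $\kappa>1$ and a fixed wavelength, these tails limit the coherence length on a chain to an explicit multiple of $M/\ln M$. Bimolecular networks reach this limit asymptotically without any weakly damped pole.

Two questions remain open. The best exponent for a fixed number $n\ge3$ of species is not determined by Theorem 3. Also, the optimal networks use trace species and widely separated reaction rates, and we have not estimated the voxel volume needed for the linear noise approximation to describe them accurately.
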